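# Existence and non-existence of best $n$-term approximants for irregular Gabor frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$-term approximation by Gabor systems in $L^2(\mathbb R)$. If the window is a Schwartz function and the set of time-frequency shifts is locally finite, then best $n$-term approximants exist for every $n$. This holds although uniform linear independence, the known sufficient condition, can fail for such frames at $n=4$. No finite smoothness can replace the Schwartz condition. For every $s$ we construct a rapidly decreasing $C^s$ window and nearly tight Gabor frames, over arbitrarily small perturbations of suitable lattices, whose sets of $n$-term sums are not closed for any $n\ge N(s)$. One can take $N(0)=20$. The examples use the recent disproof of the HRT conjecture. The existence theorem follows from a Bernstein inequality for $n$-term sums of time-frequency shifts.

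**Mathematics Subject Classification (2020).** Primary 41A46; Secondary 41A50, 41A17, 42C15.

**Keywords.** Nonlinear approximation, Best approximations, Gabor frames, Uniform linear independence, Bernstein inequality.

## 1. Introduction

For a redundant dictionary, the infimum defining the error of $n$-term approximation need not be attained. Bechler [1] proved that it is attained if the dictionary satisfies the Bessel inequality and has the *uniform linear independence* property (ULI). He also proved that a dictionary without ULI has arbitrarily small perturbations for which best approximants fail to exist, and he asked to what extent Gabor frames have ULI. His perturbations alter the vectors one at a time and destroy the Gabor structure. They do not decide whether a Gabor frame can lack best approximants.

The question is related to the conjecture of Heil, Ramanathan, and Topiwala (HRT) that distinct time-frequency shifts of a nonzero function are linearly independent. This is true for three shifts [9] and for shifts in a lattice [11], although the lower Riesz bounds of large finite sections can be very small [7]. The conjecture was disproved by Faulhuber, Petersen, van Velthoven, and Voigtlaender [4]. Examples with four shifts were then found by Oussa [12] and by Dai, Deng, Shi, Wu, and Yang [3].

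These examples easily lead to Gabor frames without ULI. Their windows are Schwartz functions, however, and we show that such windows never produce non-existence over a locally finite set. For them, both hypotheses of Bechler's theorem can be dropped. We then show that this improvement does not extend to any finite order of smoothness, even for nearly tight frames over sets uniformly close to a lattice. We are not aware of an earlier Gabor frame over a uniformly discrete set without best approximants, or of an earlier existence theorem covering all Schwartz windows on irregular sets.

Section 2 collects definitions and known facts. The results are stated in Section 3 and proved in Section 4.

## 2. Preliminaries

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$ and $\mathcal S$ for the Schwartz space, with the norms
$$\|h\|_{(p)}=\max_{0\le a,b\le p}\ \sup_x|x^ah^{(b)}(x)|.$$
For $z=(t,\omega)\in\mathbb R^2$ let $\pi(z)h(x)=e^{2\pi i\omega x}h(x-t)$, and put $U=\pi(0,1)$.

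We use the following standard facts; see [6] for background. The operator $\pi(z)\pi(z')$ is a unimodular multiple of $\pi(z+z')$, and $\pi(z)h\to0$ weakly as $|z|\to\infty$. For $h\ne0$, the functions $\pi(0,\omega)h$, $\omega\in\mathbb R$, are linearly independent. For $h\in\mathcal S$, the map $z\mapsto\pi(z)h$ is smooth with values in $\mathcal S$, and
$$\partial_\omega^a\partial_t^b\,\pi(z)h=(-1)^b(2\pi ix)^a\,\pi(z)h^{(b)}.\tag{2.1}$$

**Definition 2.1.** For $0\neq g\in L^2(\mathbb R)$ and $\Lambda\subset\mathbb R^2$, the *Gabor system* is $\mathcal G(g,\Lambda)=\{\pi(\lambda)g\}_{\lambda\in\Lambda}$. The set of linear combinations of at most $n$ of its elements is $\Sigma_n(g,\Lambda)$. A *best $n$-term approximant* of $h$ is a point of this set nearest to $h$.

Following [1], the system has $\mathrm{ULI}(m)$ if there is $c_m>0$ such that
$$\Big\|\sum_{j=1}^ma_j\pi(\lambda_j)g\Big\|\ge c_m\Big(\sum_{j=1}^m|a_j|^2\Big)^{1/2}$$
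whenever $\lambda_j\in\Lambda$ and the vectors $\pi(\lambda_j)g$ are linearly independent. It has ULI if it has $\mathrm{ULI}(m)$ for all $m$.

By [1, Theorem 3.1], a frame with $\mathrm{ULI}(m)$ admits best $m$-term approximants.

**Definition 2.2.** A set $\Lambda$ is *locally finite* if its bounded subsets are finite. It is *uniformly discrete* if the distances between its points have a positive lower bound. For $0<\varepsilon<1/4$, it is an *$\varepsilon$-perturbation of $\delta\mathbb Z^2$* if
$$\Lambda=\{\lambda_\mu:\mu\in\delta\mathbb Z^2\},\qquad|\lambda_\mu-\mu|\le\varepsilon\delta .$$

Such perturbations are uniformly discrete. Our examples start from the following result.

**Theorem 2.3** ([12, Theorem 1.1]). *Let $\alpha=\sqrt[3]2-1$. There exist $0\ne f\in\mathcal S$, distinct points $z_1,z_2,z_3\in(\alpha+\mathbb Z)\times\mathbb R$, and a linear combination $P$ of $\pi(z_1),\pi(z_2),\pi(z_3)$ such that $Pf=f$.*

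The proof of Theorem 2.3 is computer-assisted. The same statement with finitely many points in place of three has a purely analytic proof [4, Theorem 2.2]. That version suffices for Theorem 3.2 below, except for the value of $N(0)$.

The next proposition restricts the possible examples. It is a routine application of weak limits of translates, a method used for instance in [8].

**Proposition 2.4.** *Let $0\ne g\in L^2(\mathbb R)$ and let $\Lambda$ be uniformly discrete. Then $\mathcal G(g,\Lambda)$ has $\mathrm{ULI}(m)$ for $m\le3$. If there is a lattice $\Gamma$ such that $\operatorname{dist}(\lambda,\Gamma)\to0$ as $\lambda\to\infty$ in $\Lambda$, then the system has ULI.*

*Proof.* If $\mathrm{ULI}(m)$ fails, there are combinations $\sum_{j=1}^m a_{j,\nu}\pi(\lambda_{j,\nu})g\to0$ of independent vectors with $|a_{j,\nu}|\le a_{1,\nu}=1$. Pass to a subsequence along which $\lambda_{1,\nu}$ is constant or tends to infinity, and each $\lambda_{j,\nu}-\lambda_{1,\nu}$ converges or tends to infinity. The finite limits $\mu_j$ are distinct. Applying $\pi(-\lambda_{1,\nu})$ and taking a weak limit along a further subsequence, we find that the vectors $\pi(\mu_j)g$ are dependent. By [9], this forces $m\ge4$.

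Now assume the condition on $\Gamma$. If $\lambda_{1,\nu}\to\infty$, then all $\mu_j$ lie in $\Gamma$, contrary to [11]. Otherwise the corresponding $\lambda_{j,\nu}$ are eventually constant, contrary to the assumed independence. $\square$

## 3. Formulation of results

The first theorem requires neither ULI nor the Bessel inequality.

**Theorem 3.1.** *Let $0\ne g\in\mathcal S$ and let $\Lambda\subset\mathbb R^2$ be locally finite. Then for every $n$ the set $\Sigma_n(g,\Lambda)$ is weakly sequentially closed, and every $h\in L^2(\mathbb R)$ has a best $n$-term approximant.*

The upper frame bound forces local finiteness, so this covers every Gabor frame in $L^2(\mathbb R)$ with a Schwartz window. The second theorem shows that finitely many derivatives are never enough.

**Theorem 3.2.** *For every integer $s\ge0$ there exist $N=N(s)$ and $0\ne g\in C^s(\mathbb R)$ with*
$$\sup_x|x^ag^{(b)}(x)|<\infty\qquad(a\in\mathbb N_0,\ 0\le b\le s)\tag{3.1}$$
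*such that the following holds. For every $0<\varepsilon<1/4$ there are $\delta>0$ and an $\varepsilon$-perturbation $\Lambda$ of $\delta\mathbb Z^2$ for which*

(i) *$\mathcal G(g,\Lambda)$ is a frame with bounds satisfying $B/A\le1+\varepsilon$;*

(ii) *the closure of $\Sigma_N(g,\Lambda)$ contains a Schwartz function $u$ which is not a finite linear combination of elements of $\mathcal G(g,\Lambda)$.*

*In particular, $u$ has no best $n$-term approximant for any $n\ge N$. One can take $N(0)=20$.*

By Proposition 2.4 and [1, Theorem 3.1], no such example has $N\le3$, and the displacements $\lambda_\mu-\mu$ cannot tend to zero at infinity. We do not know whether $N(s)$ must grow with $s$. The decay assumed in Theorem 3.1 cannot be reduced to a finite order either.

**Corollary 3.3.** *Theorem 3.2 also holds with a window $g\in C^\infty(\mathbb R)$ such that $x^ag^{(b)}$ is bounded for $0\le a\le s$ and all $b$.*

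*Proof.* Apply the Fourier transform. Up to unimodular factors, it rotates the set of time-frequency shifts by a right angle, which preserves $\delta\mathbb Z^2$. $\square$

The next result answers the question of [1] negatively for irregular Gabor frames. It also shows that Theorem 3.1 cannot be deduced from ULI.

**Proposition 3.4.** *Let $f$ be as in Theorem 2.3. For every $0<\varepsilon<1/4$ there is an $\varepsilon$-perturbation $\Lambda$ of some lattice $\delta\mathbb Z^2$ such that $\mathcal G(f,\Lambda)$ is a frame with $B/A\le1+\varepsilon$ which fails $\mathrm{ULI}(4)$.*

Our substitute for ULI is a Bernstein inequality. It bounds an $n$-term sum in $\mathcal S$ even when its coefficients cannot be bounded. The points need not be separated.

**Theorem 3.5.** *Let $V\subset\mathcal S$ be a finite dimensional subspace, let $n,p\in\mathbb N$, and let $R>0$. There is $C<\infty$ such that*
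$$\|F\|_{(p)}\le C\|F\|$$
*for all $F=\sum_{j=1}^n\pi(z_j)v_j$ with $|z_j|\le R$ and $v_j\in V$.*

## 4. Proofs of theorems

Four lemmas are needed. The first places prescribed patterns in a frame. Its second half is the usual oscillation argument of Feichtinger and Gröchenig [5].

**Lemma 4.1.** *Let $g=\sum_km_kU^kf\ne0$, where $f\in\mathcal S$ and $\sum|m_k|<\infty$. Let $S\subset\mathbb R^2$ be finite and $0<\varepsilon<1/4$. There is $\delta>0$ with the following property. Suppose that integers $k_\nu$ satisfy $k_{\nu+1}-k_\nu>\operatorname{diam}S+1$ and that vectors $e_\nu(z)\in\mathbb R^2$ satisfy $|e_\nu(z)|\le\varepsilon\delta/2$. Then all the points*
$$z+e_\nu(z)-(0,k_\nu)\qquad(z\in S,\ \nu\in\mathbb N)$$
*belong to an $\varepsilon$-perturbation $\Lambda$ of $\delta\mathbb Z^2$ for which $\mathcal G(g,\Lambda)$ is a frame with $B/A\le1+\varepsilon$.*

*Proof.* By Dirichlet's theorem there are arbitrarily large integers $Q$ with $\operatorname{dist}(Qz,\mathbb Z^2)\le\varepsilon/2$ for all $z\in S$. Put $\delta=1/Q$. Every point $z-(0,k_\nu)$ is within $\varepsilon\delta/2$ of a point of $\delta\mathbb Z^2$. These lattice points are distinct once $\delta$ is smaller than $1$ and than all distances between points of $S$. Move them to the prescribed positions and leave the others fixed. This defines $\Lambda$.

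Let $\gamma$ be a Gaussian of norm one, and set
$$K_\delta(w)=\sup_{|e|\le\delta}|\langle\pi(e)g-g,\pi(w)\gamma\rangle|.$$
For $\delta\le1$ this is dominated by the integrable function $C\sum_k|m_k|(1+|w-(0,k)|)^{-3}$. Hence $\|K_\delta\|_{L^1}\to0$ as $\delta\to0$.

If $z$ lies in the square of side $\delta$ centred at $\mu\in\delta\mathbb Z^2$, then $|\lambda_\mu-z|\le\delta$. The inversion formula for the short-time Fourier transform gives
$$\Big||\langle h,\pi(\lambda_\mu)g\rangle|-|\langle h,\pi(z)g\rangle|\Big|\le\int K_\delta(w)\,|\langle h,\pi(z+w)\gamma\rangle|\,dw.$$
Take $L^2$ norms in $z$ and use the identity $\int|\langle h,\pi(z)g\rangle|^2dz=\|g\|^2\|h\|^2$ for $g$ and for $\gamma$. We obtain
$$\Big|\delta\Big(\sum_{\lambda\in\Lambda}|\langle h,\pi(\lambda)g\rangle|^2\Big)^{1/2}-\|g\|\|h\|\Big|\le\|K_\delta\|_{L^1}\|h\|.$$
It remains to take $Q$ large. $\square$

Let $\mathcal A$ be the algebra of linear differential operators with polynomial coefficients. It has no zero divisors, and any two nonzero elements have a nonzero common left multiple. A function $h\in\mathcal S$ is *holonomic* if $Lh=0$ for some $0\ne L\in\mathcal A$. The holonomic functions form an $\mathcal A$-module.

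Functions $\phi_1,\dots,\phi_r\in\mathcal S$ are *free* if $\sum L_i\phi_i=0$ with $L_i\in\mathcal A$ implies that all $L_i=0$. In that case $\sum\mathcal A\phi_i$ contains no nonzero holonomic function.

**Lemma 4.2.** *For every finite dimensional $V\subset\mathcal S$ there are a monic polynomial $q$, free functions $\phi_1,\dots,\phi_r\in\mathcal S$ with $r\ge0$, and a finite dimensional space $V_0\subset\mathcal S$ of holonomic functions such that*
$$qV\subset\sum_i\mathcal A\phi_i+V_0.$$

*Proof.* The ring $\mathcal B$ of differential operators with rational coefficients is a left and right principal ideal domain. It acts on the quotients of Schwartz functions by nonzero polynomials, identified when they agree outside a finite set. A finitely generated module over such a ring is the direct sum of a free module and a torsion module [10, Chapter 3]. Thus the module generated by $V$ is $\bigoplus_i\mathcal B\phi_i\oplus\mathcal T$, where $\mathcal T$ is torsion. Nonzero polynomials are units of $\mathcal B$, so we may take $\phi_i\in\mathcal S$.

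Write each element of a basis of $V$ as $\sum L_i\phi_i+h$ with $L_i\in\mathcal B$ and $h\in\mathcal T$. Choose $q$ so that all the operators $qL_i$ belong to $\mathcal A$ and all the functions $qh$ belong to $\mathcal S$. The latter are holonomic, and we let $V_0$ be their span. $\square$

**Lemma 4.3.** *Let $\phi_1,\dots,\phi_r$ be free and let $V_1\subset\sum\mathcal A\phi_i$ be finite dimensional. Suppose that*
$$G_\nu=\sum_{j=1}^n\pi(z_{j,\nu})v_{j,\nu},\qquad z_{j,\nu}\to0,\quad v_{j,\nu}\in V_1,$$
*is bounded in $L^2$. Then a subsequence converges in $\mathcal S$ to an element of $\sum\mathcal A\phi_i$.*

*Proof.* Choose $d$ so that $V_1$ lies in the span of the functions $x^a\phi_i^{(b)}$ with $a,b\le d$. Put $\Phi_i(z)=\pi(z)\phi_i$. By (2.1), $G_\nu$ is a linear combination of the derivatives $\partial_\omega^a\partial_t^b\Phi_i(z_{j,\nu})$ with $a,b\le d$.

List the first coordinates of $z_{1,\nu},\dots,z_{n,\nu}$, repeating each $d+1$ times, and do the same with the second coordinates. For $0\le a,b<n(d+1)$, let $D_{iab,\nu}$ be the mixed divided difference of $\Phi_i$ at the first $a+1$ nodes in $\omega$ and the first $b+1$ nodes in $t$. Newton's interpolation formula, applied in each variable, shows that $G_\nu$ is a linear combination of the $D_{iab,\nu}$.

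By the Hermite–Genocchi formula, $a!\,b!\,D_{iab,\nu}$ is an average of $\partial_\omega^a\partial_t^b\Phi_i$ over a set shrinking to the origin. Therefore
$$D_{iab,\nu}\longrightarrow\frac{(-1)^b(2\pi ix)^a}{a!\,b!}\,\phi_i^{(b)}\quad\text{in }\mathcal S.$$
These limits are linearly independent. Hence the coefficients of $G_\nu$ with respect to the $D_{iab,\nu}$ are bounded for large $\nu$, and they converge along a subsequence. $\square$

The holonomic case uses Hironaka's theorem in the following form [2, Section 4]. If $\varphi\not\equiv0$ is real analytic on a connected real analytic manifold $X$, then there is a proper surjective real analytic map $\sigma:Y\to X$ from a real analytic manifold $Y$ such that, in suitable coordinates centred at any point of $Y$, the function $\varphi\circ\sigma$ is a monomial times a nonvanishing analytic function. Applying this to a squared norm and then dividing by the monomial is a device familiar from singular learning theory [13].

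**Lemma 4.4.** *Let $V_2\subset\mathcal S$ be a finite dimensional space of holonomic functions. Suppose that*
$$H_\nu=\sum_{j=1}^n\pi(z_{j,\nu})h_{j,\nu},\qquad z_{j,\nu}\to0,\quad h_{j,\nu}\in V_2,$$
*is bounded in $L^2$. Then a subsequence converges in $\mathcal S$ to a holonomic function.*

*Proof.* Assume $V_2\ne\{0\}$, and let $\mathcal M$ be the $\mathcal A$-module generated by $V_2$. Choose $0\ne L\in\mathcal A$ annihilating $V_2$. Let $Z$ be the set of real zeros of its leading coefficient. Choose $\rho>0$ so that this coefficient has no other zeros in the strip $|\operatorname{Im}w|<\rho$, and let $\Omega$ be this strip with the slits $\{\xi-iy:y\ge0\}$, $\xi\in Z$, removed.

The domain $\Omega$ is simply connected and contains no singular point of $L$. Hence, for every component $I$ of $\mathbb R\setminus Z$, the restriction to $I$ of any function in $V_2$ extends holomorphically to $\Omega$. The same then holds for functions in $\mathcal M$.

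Choose a nondegenerate compact interval $J_I$ in each component $I$, and let $J$ be their union. Fix $\eta>0$ such that all points of $J$ are at distance greater than $2\eta$ from $Z$. Distinct points of $Z$ are then more than $4\eta$ apart.

*Step 1.* We claim that a function
$$K=\sum_j\pi(t_j,\omega_j)h_j,\qquad|t_j|<\eta,\quad h_j\in\mathcal M,\tag{4.1}$$
which vanishes on $J$ vanishes identically.

Group the terms with equal time shifts, writing $K=\sum_tK_t$. Each $K_t$ is smooth on $\mathbb R$, and its restriction to $I+t$ has a holomorphic extension $K_t^I$ to $\Omega+t$. The sum $\sum_tK_t^I$ vanishes on $J_I$, and therefore on the connected set $\bigcap_t(\Omega+t)$.

Fix $\xi\in Z$ and one of the shifts $t$. For $t'\ne t$ we have $\xi+t\notin Z+t'$, so $K_{t'}^I$ is holomorphic near $\xi+t$. It follows that $K_t^I=-\sum_{t'\ne t}K_{t'}^I$ extends holomorphically to a full disc about $\xi+t$.

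Apply this to the two components adjacent to $\xi$. Since $K_t$ is smooth, the two extensions have the same Taylor series at $\xi+t$. Thus $K_t$ is analytic there. Consequently $K$ is real analytic on $\mathbb R$, which proves the claim.

*Step 2.* On $X=\{z\in\mathbb R^2:|z|<\eta\}^n\times V_2^n$ define the smooth $\mathcal S$-valued map
$$H(z_1,\dots,z_n,h_1,\dots,h_n)=\sum_j\pi(z_j)h_j.$$
The function $H(u)(x)$ is jointly real analytic for $u\in X$ and $x$ near $J$. Hence $\varphi(u)=\int_J|H(u)(x)|^2dx$ is real analytic, and $\varphi\not\equiv0$ by Step 1. Take $\sigma:Y\to X$ as above and put $\Psi=H\circ\sigma$.

For large $\nu$ write $H_\nu=c_\nu H(u_\nu)$, with $c_\nu>0$ so large that $u_\nu\to0$ in $X$. Since $\sigma$ is proper and surjective, along a subsequence we have $u_\nu=\sigma(y_\nu)$, where $y_\nu$ converges to a point of $\sigma^{-1}(0)$. In a coordinate cube centred at this point,
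$$\|\Psi(y)\|_{L^2(J)}^2=y^{2\beta}e(y),\qquad e>0,\tag{4.2}$$
with $e$ analytic. The exponents are even because $\varphi\ge0$.

Suppose that $l<\beta_i$ and that the $i$th coordinate of $y$ is zero. By (4.2), $\partial_i^l\Psi(y)$ vanishes on $J$. By (2.1) and the chain rule it has the form (4.1), so it is zero in $\mathcal S$. Taylor's formula with integral remainder, applied successively in each variable, now gives
$$\Psi(y)=y^\beta\widetilde\Psi(y),$$
where $\widetilde\Psi$ is continuous with values in $\mathcal S$ and $\widetilde\Psi(0)=\partial^\beta\Psi(0)/\beta!\in\mathcal M$.

By (4.2) and continuity, $\|\widetilde\Psi(0)\|^2_{L^2(J)}=e(0)>0$. Since $H_\nu=c_\nu y_\nu^\beta\widetilde\Psi(y_\nu)$ is bounded in $L^2$, the scalars $c_\nu y_\nu^\beta$ are bounded. A subsequence of $(H_\nu)$ therefore converges in $\mathcal S$ to a multiple of $\widetilde\Psi(0)$. $\square$

### 4.1. Proof of Theorem 3.5

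Suppose that sums $F_\nu=\sum_j\pi(z_{j,\nu})v_{j,\nu}$ of the stated form satisfy
$$\|F_\nu\|_{(p)}>\nu\|F_\nu\|.\tag{4.3}$$
Along a subsequence, $z_{j,\nu}\to z_j$ for each $j$. After replacing $V$ by $\sum_j\pi(z_j)V$, we may assume that $z_{j,\nu}=(t_{j,\nu},\omega_{j,\nu})\to0$.

Apply Lemma 4.2 and put $q_\nu(x)=\prod_{j=1}^nq(x-t_{j,\nu})$. Then
$$q_\nu F_\nu=\sum_j\pi(z_{j,\nu})\Big[\prod_{l\ne j}q(\cdot+t_{j,\nu}-t_{l,\nu})\cdot qv_{j,\nu}\Big].$$
The products over $l\ne j$ have fixed degree. Hence the functions in brackets lie in $V_1+V_2$, for fixed finite dimensional spaces as in Lemmas 4.3 and 4.4. Accordingly, write $q_\nu F_\nu=G_\nu+H_\nu$.

Since $F_\nu\ne0$, we can rescale so that $\|G_\nu\|+\|H_\nu\|=1$. By the two lemmas, along a subsequence $G_\nu\to G$ and $H_\nu\to H$ in $\mathcal S$. Here $G\in\sum\mathcal A\phi_i$, the function $H$ is holonomic, and $\|G\|+\|H\|=1$. They cannot cancel, so
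$$q_\nu F_\nu\to G+H\ne0\quad\text{in }\mathcal S.\tag{4.4}$$

We now remove the polynomial factor. If $w\in\mathbb C$ has bounded real part and fixed imaginary part, then uniformly in $w$
$$\|F\|_{(k)}\le C_k\|(x-w)F\|_{(k+1)}\qquad(F\in\mathcal S,\ k\in\mathbb N).\tag{4.5}$$
For nonreal $w$, and also on the region $|x-w|\ge1$, this follows from the Leibniz rule. For real $w$ and $|x-w|\le1$, differentiate the identity $F(x)=\int_0^1E'(w+\tau(x-w))\,d\tau$, where $E=(x-w)F$.

The roots of $q_\nu$ are bounded real translates of the roots of $q$. Thus (4.4) and repeated use of (4.5) show that $\|F_\nu\|_{(p)}$ is bounded. By (4.3), $\|F_\nu\|\to0$. Hence $q_\nu F_\nu\to0$ locally in $L^2$, contradicting (4.4). $\square$

### 4.2. Proof of Theorem 3.1

Let $F_\nu=\sum_{j=1}^nc_{j,\nu}\pi(\lambda_{j,\nu})g$ converge weakly to $F$, where $\lambda_{j,\nu}\in\Lambda$. By local finiteness, we may assume that each sequence $(\lambda_{j,\nu})_\nu$ is constant or tends to infinity, and that each difference of two such sequences is bounded or tends to infinity.

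Group together the indices whose differences are bounded. The constant sequences, if there are any, form one group. Choosing a member $w_{l,\nu}$ of the $l$th group, we can write
$$F_\nu=\sum_la_{l,\nu}\pi(w_{l,\nu})e_{l,\nu},\qquad\|e_{l,\nu}\|=1,$$
where each $e_{l,\nu}$ is a combination of at most $n$ shifts of $g$ from a fixed bounded set.

By Theorem 3.5 the functions $e_{l,\nu}$ are bounded in $\mathcal S$, so we may assume that they converge in $L^2$. Since $|w_{l,\nu}-w_{l',\nu}|\to\infty$ for $l\ne l'$, the Gram matrix of the vectors $\pi(w_{l,\nu})e_{l,\nu}$ tends to the identity. Thus the scalars $a_{l,\nu}$ are bounded, and every group with $w_{l,\nu}\to\infty$ tends weakly to zero.

It follows that $F$ lies in the span of the vectors $\pi(\lambda_{j,\nu})g$ with constant $\lambda_{j,\nu}$. Hence $F\in\Sigma_n(g,\Lambda)$.

Finally, a minimizing sequence for $\operatorname{dist}(h,\Sigma_n(g,\Lambda))$ is bounded and has a weakly convergent subsequence. Its limit is a best approximant, by weak lower semicontinuity of the norm. $\square$

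### 4.3. Proof of Theorem 3.2

Take $\alpha$, $f$, and $P$ from Theorem 2.3, and put $\theta=e^{-2\pi i\alpha}$ and $r=s+1$. All time shifts in $P$ lie in $\alpha+\mathbb Z$, so
$$PU^kf=\theta^kU^kf\qquad(k\in\mathbb Z).\tag{4.6}$$
Since $\alpha$ is a cubic irrational, Liouville's inequality gives
$$|\theta^k-1|\ge ck^{-2}\qquad(k\ge1).\tag{4.7}$$

The window will contain small copies of $f$ at widely separated frequencies. We create them by small divisors, a classical source of functions of finite smoothness in dynamics. A finite difference will isolate one copy, and an exact linear relation will express that difference by well separated shifts.

*Step 1. The window.* Let $\rho_k=4^{-k}k^{s+1/2}$. Choose $k_0\ge1$ such that $\rho_{k_0}<1$ and $\rho_{k+1}\le\rho_k/3$ for $k\ge k_0$. Let $D_k$ be the open arc of the unit circle with centre $\theta^k$ and length $2\rho_k$.

We construct integers $k_0<k_1<\cdots$ and nested closed arcs $I_\nu$ of length $2\rho_{k_\nu}$, such that $I_\nu$ is disjoint from $D_{k_\nu}$ and shares an endpoint with it. Start with any such $I_0$. Given $I_\nu$, let $k_{\nu+1}$ be the least $k>k_\nu$ for which $D_k$ meets $I_\nu$. It exists because $\alpha$ is irrational.

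The set $I_\nu\setminus D_{k_{\nu+1}}$ consists of at most two arcs, each adjacent to $D_{k_{\nu+1}}$. Their total length is at least
$$2\rho_{k_\nu}-2\rho_{k_{\nu+1}}\ge4\rho_{k_{\nu+1}},$$
so one of them contains a suitable $I_{\nu+1}$.

Let $\zeta$ be the common point of the arcs $I_\nu$. It lies in no $D_k$ with $k\ge k_0$, and $|\theta^{k_\nu}-\zeta|\le3\rho_{k_\nu}$. Hence the numbers
$$m_k=\frac{4^{-k}}{\theta^k-\zeta}\qquad(k\ge k_0)$$
satisfy
$$|m_k|\le2k^{-r+1/2},\qquad|m_{k_\nu}|\ge\tfrac13k_\nu^{-r+1/2}.\tag{4.8}$$

Put $E=\{k\ge k_0:|\theta^k-\zeta|<2^{-k}\}$. Then $|m_k|\le2^{-k}$ for $k\notin E$, and $k_\nu\in E$ for large $\nu$. If $l<l'$ belong to $E$, then (4.7) gives $c(l')^{-2}\le2^{1-l}$, that is,
$$l'\ge c'2^{l/2}.\tag{4.9}$$
In particular $\sum_{l\in E}l^{-1/4}<\infty$, and therefore $\sum_kk^s|m_k|<\infty$. The function
$$g=\sum_{k\ge k_0}m_kU^kf$$
is the product of $f$ and a periodic $C^s$ function, so it satisfies (3.1).

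*Step 2. Disjoint representations of the window.* By (4.6), $(P-\zeta)g=\sum_{k\ge k_0}4^{-k}U^kf$. Hence
$$(1-U/4)(P-\zeta)g=4^{-k_0}U^{k_0}f.$$
This shows that $g\ne0$ and that
$$(P-\theta^{k_0})(1-U/4)(P-\zeta)g=0.\tag{4.10}$$

On expansion, (4.10) involves only the points $z+z'$ and $z+z'+(0,1)$ with $z,z'\in\{0,z_1,z_2,z_3\}$. There are at most $20$ of them. Since $\alpha,2\alpha\notin\mathbb Z$, the coefficient at the origin is $\theta^{k_0}\zeta\ne0$. The relation is therefore nontrivial.

Choose a linear functional $\ell$ on $\mathbb R^2$ which is injective on the points with nonzero coefficients. Solve (4.10) for the term at which $\ell$ is least, and shift that term to the origin. We obtain
$$g=Wg,$$
where $W$ is a combination of at most $19$ operators $\pi(z)$, all satisfying $a\le\ell(z)\le b$ for some $0<a\le b$.

Choose integers $0=i_0<i_1<\dots<i_r$ with $i_1=1$ and $ai_{j+1}>bi_j$. The identities $g=W^{i_j}g$ give finite sets $S_j\subset\{z:ai_j\le\ell(z)\le bi_j\}$ such that
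$$g\in\operatorname{span}\{\pi(z)g:z\in S_j\}\qquad(0\le j\le r).\tag{4.11}$$
These sets are pairwise disjoint, and $S_0=\{0\}$. Put $S=\bigcup_jS_j$ and $N=\#S$. For $s=0$ we have $r=1$ and $N\le20$.

*Step 3. Isolating a copy of $f$.* Let $k=k_\nu$ be large and put $T=\pi(1/(2k),0)$. We claim that
$$u_\nu:=\frac{U^{-k}(T-1)^rg}{(-2)^rm_k}\longrightarrow f\quad\text{in }L^2.\tag{4.12}$$
Since $TU^k=-U^kT$, the term $m_kU^kf$ of $g$ contributes $2^{-r}(T+1)^rf$, which tends to $f$.

For the other terms, the bound $\|(T-1)^rh\|\le\min\{2^r\|h\|,(2k)^{-r}\|h^{(r)}\|\}$ yields
$$\Big\|(T-1)^r\sum_{l\ne k}m_lU^lf\Big\|\le C\sum_{l\ne k}|m_l|\min\{1,(l/k)^r\}.$$
We split the last sum into three parts and use (4.8) and (4.9).

- The indices $l\notin E$ contribute at most $k^{-r}\sum_l2^{-l}l^r=O(k^{-r})$.
- The indices $l\in E$ with $l<k$ satisfy $l\le C\log k$. They contribute $O(k^{-r}\log^{3/2}k)$.
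- The indices $l\in E$ with $l>k$ contribute at most $2(c'2^{k/2})^{-1/4}\sum_{l\in E}l^{-1/4}=O(2^{-k/8})$.

Each part is $o(k^{-r+1/2})$, hence $o(|m_k|)$. This proves (4.12).

*Step 4. The frame.* Given $\varepsilon$, take $\delta$ from Lemma 4.1 for $g$ and $S$. Let $(\omega_\nu)$ be a dense sequence in $[0,\varepsilon\delta/4]$, and define
$$e_\nu(z)=\Big(\frac j{2k_\nu},\,\omega_\nu\Big)\qquad(z\in S_j).$$
This is unambiguous because the sets $S_j$ are disjoint. After discarding finitely many $\nu$, we have $|e_\nu(z)|\le\varepsilon\delta/2$ and, by (4.9), $k_{\nu+1}-k_\nu>\operatorname{diam}S+1$. Lemma 4.1 provides a set $\Lambda$ satisfying (i).

Expand $(T-1)^r$ in (4.12), and in the term $T^jg$ use the $j$th representation (4.11). This expresses $\pi(0,\omega_\nu)u_\nu$ by the shifts of $g$ at the $N$ points $z+e_\nu(z)-(0,k_\nu)$, $z\in S$. Thus
$$\pi(0,\omega_\nu)u_\nu\in\Sigma_N(g,\Lambda).$$

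By (4.12), the closure of $\Sigma_N(g,\Lambda)$ contains $\pi(0,\omega)f$ for every $\omega\in[0,\varepsilon\delta/4]$. These are uncountably many linearly independent Schwartz functions. The linear span of $\mathcal G(g,\Lambda)$ has countable dimension, so it cannot contain them all. This proves (ii). $\square$

### 4.4. Proof of Proposition 3.4

The vectors $\pi(z_j)f$, $j=1,2,3$, are independent by [9], and their span contains $\pi(0,\omega)f$ for at most three values of $\omega$. Apply Lemma 4.1 to $g=f$ and $S=\{0,z_1,z_2,z_3\}$, with any sufficiently spaced integers $k_\nu$. Take $e_\nu(z_j)=0$ and $e_\nu(0)=(0,\omega_\nu)$, where $\omega_\nu\to0$ avoids those values and $|\omega_\nu|\le\varepsilon\delta/2$.

Then
$$U^{-k_\nu}\big(\pi(0,\omega_\nu)f-Pf\big)$$
is a combination of four linearly independent elements of the resulting frame, with one coefficient equal to $1$. Its norm is $\|\pi(0,\omega_\nu)f-f\|$, which tends to zero. Hence $\mathrm{ULI}(4)$ fails. $\square$
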